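\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\e}{{\rm e}}
\newcommand{\br}{{\bf r}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{One inequality for replica bounds and subadditivity\\
in diluted spin systems with prescribed degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the replica symmetric bound and of the existence of the thermodynamic limit for diluted spin systems with non-Poissonian degrees, two results due to Franz, Leone and Toninelli. We treat the $p$-spin model, with even $p$ and symmetric integrable couplings, and random $K$-SAT, with any $K\ge2$. The degrees are independent and follow an arbitrary common law of finite mean. Both results are special cases of one cut and paste inequality. Its proof rounds partial sums with a single random offset, and needs no perturbation of the Hamiltonian, stopping time or concentration estimate. For $N$ spins the error in the free energy density is $O(N^{-1/2})$. The bound with one step of replica symmetry breaking follows from the same inequality.
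\end{abstract}

\section{Introduction}

Most predictions about mean field spin glasses come from the replica and cavity methods, which express the free energy through a distribution of effective fields \cite{MP}. Interpolation turns part of these predictions into theorems. For the Sherrington--Kirkpatrick model it shows that the thermodynamic limit exists \cite{GT} and that the replica expressions are lower bounds for the free energy \cite{Guerra}. The corresponding bounds for diluted models with Poissonian degrees were obtained by Franz and Leone \cite{FL}, with a simpler proof by Panchenko and Talagrand \cite{PT}. In that setting, matching bounds have recently been announced \cite{Pan26,OAI}.

Prescribed degrees make the interpolation harder, because a clause can only be moved to places that other clauses have left vacant. Franz, Leone and Toninelli \cite{FLT} dealt with this by two procedures which conserve every degree. The first trades a clause for $p$ fields and leads to the replica symmetric (RS) bound. The second rewires pairs of clauses and leads to subadditivity. Each produces a remainder of unknown sign, which they remove by perturbing the Hamiltonian and appealing to self-averaging.

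Later proofs avoid this remainder by leaving some half-edges unused and conserving the degrees only on average. Versions of this idea appear in the work of Montanari on codes \cite{Mon}, of Bayati, Gamarnik and Tetali on limits for regular hypergraphs \cite{BGT}, and in the replica bounds for regular models of \cite{SSZ,COP}. For general degrees, the simplest proofs that we know are those of Salez \cite{Salez}, for subadditivity with pair interactions, and of Lelarge and Oulamara \cite{LO}, for the replica bounds. These are two different interpolations. In both, the number of unused half-edges performs a random walk, and a martingale argument controls the event that the reserve runs out.

Here we make two simplifications. The first removes the random walk. The interpolation needs a biased coin at every step, but the coins need not be independent of each other. It is enough that each be nearly independent of the \emph{current number} of heads. We produce all of them from one uniform variable, by rounding shifted partial sums. The reserve then never runs out, and there is no bad event to estimate. The second simplification removes one of the two interpolations. The RS functional is the free energy of a collection of stars minus that of a collection of isolated clauses. For this reason the RS bound is itself an instance of the cut and paste inequality which gives subadditivity.

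Several ingredients are borrowed. The factorized form of the clauses is from \cite{PT}. The comparison of a single clause joining two subsystems with a random clause inside one of them is from \cite{BGT,Salez}, and our main inequality is a hypergraph version of Proposition 3 of \cite{Salez}, without its logarithmic factor. Rounding with a common offset is the systematic sampling of survey statistics \cite{Madow}. The view of trial fields as an auxiliary system goes back to Aizenman, Sims and Starr \cite{ASS}; see also \cite{DS} and the appendix of \cite{Har}. What is new, to our knowledge, is the use of this rounding for interpolation, and the derivation of the replica bounds from the cut and paste inequality. Everything needed for the main theorem is proved below.

Section 2 defines the models and states the theorem. Section 3 constructs the interpolation and proves the cut and paste inequality from an estimate on a single clause. Sections 4 and 5 deduce the replica bounds and the thermodynamic limit. The single clause estimate is proved in section 6, and section 7 contains some final remarks.

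\section{Models, notation and results}

\subsection{The models}

Fix $p\ge2$ and an inverse temperature $\beta>0$. A clause is a random function $H_J$ of $p$ Ising spins, of one of two kinds.
\begin{itemize}
\item In the \emph{$p$-spin model}, $H_J=J\,S_1\cdots S_p$, where $p$ is even, $J$ has a symmetric law and $E|J|<\infty$. The case $p=2$ is the Viana--Bray model.
\item In \emph{random $K$-SAT}, $p=K$ is arbitrary and $H_J=\prod_{l=1}^p(1+J_lS_l)/2$, where the $J_l$ are independent symmetric signs.
\end{itemize}
In both cases the law of $H_J$ is invariant under permutations of its arguments. We set
\[
\kappa=\beta\,E\max_{S_1,\dots,S_p}|H_J(S_1,\dots,S_p)| .
\]

The degrees $k_1,\dots,k_N$ are independent copies of a nonnegative integer variable $k$ with finite mean $\langle k\rangle=\alpha p$. Spin $i$ owns $k_i$ half-edges, which we call \emph{sockets}. With $D=\sum_ik_i$, there are $M=\lfloor D/p\rfloor$ clauses. Their $pM$ places are filled by drawing sockets uniformly without replacement. If $i^\mu_l$ is the owner of the socket in place $l$ of clause $\mu$, the Hamiltonian is
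\[
{\cal H}({\bf S})=\sum_{\mu=1}^M H_{J^\mu}(S_{i^\mu_1},\dots,S_{i^\mu_p}),
\]
with independent couplings $J^\mu$. When $p$ divides $D$, the indices are uniform among all arrays with the given degrees, as in \cite{FLT}. Otherwise fewer than $p$ sockets stay unused.\footnote{One could instead enforce divisibility by changing a few degrees. Generate the clauses by cutting a uniform ordering of the sockets into blocks of length $p$. To add a socket, put it last and exchange it with a uniformly chosen position. At most one clause is altered and at most one is created, so $E\log Z_N$ changes by at most $3\kappa$.} With $Z_N=\sum_{\bf S}\e^{-\beta{\cal H}({\bf S})}$, the free energy and ground state energy densities are
\[
F_N=-\frac1{\beta N}E\log Z_N,\qquad U_N=\frac1N E\min_{\bf S}{\cal H}({\bf S}).
\]

\subsection{Notation and main theorem}

We write $E$ for averages over quenched variables, $\omega$ for a Gibbs average, and $\Omega$ for the average over independent replicas ${\bf S}^1,{\bf S}^2,\dots$ with law $\omega$.

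Let $G$ be a probability distribution on $\mathbb R$, and let $g_1,\dots,g_p$ be independent fields with law $G$, independent of $J$. A free spin in the field $g$ has law $\rho_g(S)=(1+S\tanh\beta g)/2$. Define
\begin{equation}\label{wz}
w(S)=\sum_{S_2,\dots,S_p}\e^{-\beta H_J(S,S_2,\dots,S_p)}\prod_{l=2}^p\rho_{g_l}(S_l),
\qquad z=\sum_{S}w(S)\rho_{g_1}(S).
\end{equation}
The cavity field $u$ and the constant $C>0$ are determined by $w(S)=C\e^{\beta uS}$. The quantities $|\log w|$, $|\log z|$, $|\log C|$ and $\beta|u|$ are all at most $\beta\max|H_J|$, so the averages below are finite. The RS functional of \cite{FLT} is
\begin{equation}\label{Fvar}
\begin{split}
\beta F_{var}[G]={}&-E\log 2\cosh\Big(\beta\sum_{j=1}^k u_j\Big)-\alpha\,E\log z\\
&+\alpha p\,E\log\big[\cosh(\beta u)\,(1+\tanh\beta g_1\tanh\beta u)\big],
\end{split}
\end{equation}
where the $u_j$ are independent copies of $u$, independent of $k$.

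\begin{theorem}
Consider either model of section 2.1, and let $c=15p\sqrt{\langle k\rangle}\,E\max|H_J|$. For every $\beta>0$, every distribution $G$ and every $N\ge1$,
\begin{equation}\label{RS}
F_N\ge F_{var}[G]-\frac{c}{\sqrt N}.
\end{equation}
Whenever $N=N_1+N_2$ with $N_1,N_2\ge1$,
\begin{equation}\label{sub}
NF_N\le N_1F_{N_1}+N_2F_{N_2}+c\sqrt{\min(N_1,N_2)}.
\end{equation}
The sequences $F_N$ and $U_N$ have finite limits, and
\[
\lim_{N\to\infty} U_N\ge\lim_{N\to\infty} F_N\ge\sup_GF_{var}[G].
\]
\end{theorem}

The results of \cite{FLT} concern even $p$ and degree laws with all moments finite. They are statements about the limit $N\to\infty$: an error $O(1/N)$ is displayed there, but a further remainder is only shown to vanish, without a rate. The theorem therefore contains them.

\section{The interpolating models}

\subsection{Two groups of spins}

Take two disjoint finite groups of spins, $A$ and $B$, owning fixed numbers of sockets, $D_A$ and $D_B$ in total. We allow arbitrary nonnegative weights $\pi_A$ and $\pi_B$ on the configurations of the two groups, neither identically zero. Partition functions and Gibbs averages now refer to
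\[
Z=\sum_{\bf S}\pi_A({\bf S}_A)\,\pi_B({\bf S}_B)\,\e^{-\beta{\cal H}({\bf S})}.
\]

A clause has \emph{type} $r$ if it uses $r$ sockets of $A$ and $p-r$ sockets of $B$. By permutation invariance we may put those of $A$ in the first $r$ places. Clauses of type $p$ are called $A$-clauses, those of type $0$ are $B$-clauses, and all the others are \emph{bridges}.

A list of types $\br=(r_\mu)$ is \emph{admissible} if $\sum_\mu r_\mu\le D_A$ and $\sum_\mu(p-r_\mu)\le D_B$. For such a list, fill the places by drawing sockets uniformly without replacement in each group, choose independent couplings, and put
\[
\Phi(\br)=E\log Z .
\]
This does not depend on the order of the list. An admissible list is \emph{full} if it has $\lfloor(D_A+D_B)/p\rfloor$ entries. Finally, $\Phi_A$ is the value of $E\log Z$ for the group $A$ alone, with weight $\pi_A$ and $\lfloor D_A/p\rfloor$ clauses, and $\Phi_B$ is defined likewise.

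All our results come from the following statement.

\medskip\noindent
{\bf Cut and paste inequality.} \emph{If $\br$ is a full list with $M_b$ bridges, then}
\begin{equation}\label{main}
\Phi(\br)\ge\Phi_A+\Phi_B-14p\kappa\sqrt{M_b}.
\end{equation}

\medskip
The proof uses two facts about the addition of one clause. Let $(\br,s)$ be an admissible list obtained by appending the type $s$ to $\br$. We can generate the clauses of $\br$ first, and then draw the last one from the sockets that are still free. If $\omega$ is the Gibbs average before the addition, then
\begin{equation}\label{incr}
\Phi(\br,s)-\Phi(\br)=E\log\omega\big(\e^{-\beta H_J(S_{i_1},\dots,S_{i_p})}\big).
\end{equation}
The first fact is immediate from this formula:
\begin{equation}\label{lip}
|\Phi(\br,s)-\Phi(\br)|\le\kappa .
\end{equation}
The second compares a bridge with a random clause lying inside one group. It is proved in section 6.

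\medskip\noindent
{\bf Single clause estimate.} \emph{Let $L\ge1$ be an integer, and suppose that $\br$ leaves at least $pL$ sockets free in each group. Then, for $0\le s\le p$,}
\begin{equation}\label{step}
\frac sp\,\Phi(\br,p)+\Big(1-\frac sp\Big)\Phi(\br,0)\le\Phi(\br,s)+\frac{2(p-1)\kappa}{L}.
\end{equation}

\subsection{Cutting and pasting with one random offset}

We now prove (\ref{main}). Let $M$ be the length of $\br$, and put $L=\lceil\sqrt{M_b}\,\rceil$, so that $L\le2\sqrt{M_b}$.

An admissible list without bridges can be completed to the list of $\lfloor D_A/p\rfloor$ $A$-clauses and $\lfloor D_B/p\rfloor$ $B$-clauses. The latter has at most $M$ entries, and its value is $\Phi_A+\Phi_B$. Hence (\ref{lip}) gives
\begin{equation}\label{fill}
\Phi(\br')\ge\Phi_A+\Phi_B-j\kappa
\qquad\text{if $\br'$ is admissible, has no bridges and has $M-j$ entries.}
\end{equation}
If $M_b\le3pL$, we erase all the bridges and apply (\ref{lip}) and (\ref{fill}). The loss is at most $6pL\kappa$, which proves (\ref{main}) in this case.

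Otherwise we erase $3pL$ bridges. This frees at least $3pL$ sockets in each group. Let $s_1,\dots,s_T$ be the types of the bridges that remain. Choose \emph{one} number $y$ uniformly in $[0,L)$, and define, for $0\le t\le T$,
\[
x_t=\frac{s_1+\dots+s_t}{p},\qquad a_t=\lfloor y+x_t\rfloor,\qquad b_t=L+t-a_t .
\]
The integers $a_t$ and $b_t$ are nonnegative. The interpolating list $\br_t$ consists of
\begin{itemize}
\item the $A$-clauses and $B$-clauses of $\br$,
\item the bridges $s_{t+1},\dots,s_T$,
\item $a_t$ additional $A$-clauses and $b_t$ additional $B$-clauses.
\end{itemize}

\emph{The reserve never runs out.} The bridges $s_1,\dots,s_t$ occupied $px_t$ sockets of $A$ and $p(t-x_t)$ sockets of $B$. On the other hand,
\[
a_t\le x_t+L,\qquad b_t\le (t-x_t)+L+1 .
\]
In each group, the additional clauses thus use at most $2pL$ sockets more than these bridges did. So for every $t$ and every $y$, the list $\br_t$ is admissible and leaves at least $pL$ sockets free in each group.

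\emph{Each step is almost an exact coin toss.} In passing from $\br_{t-1}$ to $\br_t$, the bridge $s_t$ becomes an $A$-clause if $a_t=a_{t-1}+1$, and a $B$-clause if $a_t=a_{t-1}$. The list $\br_{t-1}$ depends on $y$ only through $a_{t-1}$. Now $y+x_{t-1}$ is uniform on an interval of length $L$. This interval is a union of whole cells $[j,j+1)$, with $j$ an integer, and of end pieces of total length at most one.

Condition on $a_{t-1}=j$, where $[j,j+1)$ is a whole cell. Then the fractional part of $y+x_{t-1}$ is uniform, so $a_t=j+1$ with probability exactly $s_t/p$. Apply (\ref{step}) to the list $\br_{t-1}$ with the bridge $s_t$ removed. It shows that the conditional mean of $\Phi(\br_t)-\Phi(\br_{t-1})$ is at most $2(p-1)\kappa/L$. The end pieces have probability at most $1/L$, and on them the difference is at most $2\kappa$ by (\ref{lip}). Together,
\begin{equation}\label{deriv}
E_y\big[\Phi(\br_t)-\Phi(\br_{t-1})\big]\le\frac{2p\kappa}{L}.
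\end{equation}

\emph{The two ends.} The list $\br_0$ comes from $\br$ by $3pL$ erasures and $L$ additions, so $\Phi(\br)\ge\Phi(\br_0)-(3p+1)L\kappa$. The list $\br_T$ has no bridges and has $M-(3p-1)L$ entries, so (\ref{fill}) applies to it. Summing (\ref{deriv}) over $1\le t\le T$, where $T\le M_b$, we obtain
\[
\Phi_A+\Phi_B-\Phi(\br)\le 6pL\kappa+\frac{2p\kappa M_b}{L}\le14p\kappa\sqrt{M_b}.
\]
This proves (\ref{main}).

\section{The replica bounds}

\subsection{Replica symmetry}

Fix the degrees $k_1,\dots,k_N$, with sum $D$. Let $A$ be the original system, with $\pi_A=1$. Then $\Phi_A$ is the mean of $\log Z_N$ given the degrees. Let $B$ consist of $(p-1)D$ auxiliary spins with one socket each, and take
\[
\pi_B({\bf S}_B)=\prod_{j\in B}\rho_{g_j}(S_j),
\]
where the $g_j$ are independent with law $G$. The list $\br=(1,\dots,1)$ of length $D$ is full and has $D$ bridges. We apply (\ref{main}) to it for fixed fields, and then average over the fields.

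Both $\Phi(\br)$ and $\Phi_B$ are explicit. The graph of $\br$ is a union of disjoint stars: spin $i$ lies in $k_i$ clauses, and each of them has $p-1$ auxiliary spins of its own. Summing over these spins turns each clause into an independent copy $w_j$ of the function $w$ in (\ref{wz}). The graph of $B$ alone is a union of disjoint clauses, each contributing a copy of $z$, and of unused spins, each contributing a factor $1$. Thus
\[
E_g\Phi(\br)=\sum_{i=1}^N E\log\sum_S\prod_{j=1}^{k_i}w_j(S),
\qquad
E_g\Phi_B=\Big\lfloor\frac{(p-1)D}{p}\Big\rfloor E\log z .
\]
Since $|E\log z|\le\kappa$, dropping the integer part costs at most $\kappa\sqrt D$. We average over the degrees and use $E\sqrt D\le\sqrt{\langle k\rangle N}$, to get
\begin{equation}\label{bethe}
-\beta F_N\le E\log\sum_S\prod_{j=1}^{k}w_j(S)-(p-1)\alpha\,E\log z+\frac{\beta c}{\sqrt N}.
\end{equation}

It remains to recognize (\ref{Fvar}). From $w(S)=C\e^{\beta uS}$ we have
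\begin{gather*}
E\log\sum_S\prod_{j=1}^kw_j(S)=E\log2\cosh\Big(\beta\sum_{j=1}^ku_j\Big)+\alpha p\,E\log C,\\
z=C\cosh(\beta u)\,(1+\tanh\beta g_1\tanh\beta u).
\end{gather*}
Eliminating $E\log C$ shows that the first two terms on the right of (\ref{bethe}) add up to $-\beta F_{var}[G]$. This proves (\ref{RS}).

\subsection{One step of replica symmetry breaking}

This extension is not needed for the theorem. It was indicated in \cite{FLT} and proved in \cite{LO}. Here it only requires another choice of $\pi_B$.

Fix $0<m<1$ and a law ${\cal G}$ on probability distributions on $\mathbb R$. Give each auxiliary spin $j$ an independent distribution $G_j$ drawn from ${\cal G}$, and independent fields $g_j^1,g_j^2,\dots$ drawn from $G_j$. Independently, let $(v_\gamma)$ be the points of a Poisson process of intensity $x^{-1-m}dx$ on $(0,\infty)$, normalized to have sum one. Take
\[
\pi_B({\bf S}_B)=\sum_\gamma v_\gamma\prod_{j\in B}\rho_{g_j^\gamma}(S_j).
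\]
We use a standard identity \cite[Chapter 2]{PanBook}. If the $W_\gamma$ are independent copies of a variable $W$ bounded between two positive constants, and are independent of the weights, then
\[
E\log\sum_\gamma v_\gamma W_\gamma=\frac1m\log E\,W^m .
\]
Given the graph, the couplings and the $G_j$, both partition functions of section 4.1 now have the form $\sum_\gamma v_\gamma W_\gamma$. In each case $W$ is a product of independent factors, one for each star or for each clause. The computation leading to (\ref{bethe}) therefore gives, for the same models and every $N$,
\[
-\beta F_N\le\frac1mE_1\log E_2\Big(\sum_S\prod_{j=1}^kw_j(S)\Big)^m
-\frac{(p-1)\alpha}{m}E_1\log E_2\,z^m+\frac{\beta c}{\sqrt N}.
\]
Here each field in $w_j$ and in $z$ has its own distribution drawn from ${\cal G}$. The average $E_2$ is over the fields given these distributions, and $E_1$ is over everything else.

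\section{The thermodynamic limit}

Fix the degrees again. Let $A$ be the first $N_1$ spins and $B$ the other $N_2$, with $\pi_A=\pi_B=1$. In the system of $N$ spins, condition on which places of the clauses are filled from $A$ and which from $B$. Within each group the sockets are still drawn uniformly without replacement. So the mean of $\log Z_N$ is an average of values $\Phi(\br)$ over full lists, each with at most $\min(D_A,D_B)$ bridges.

Apply (\ref{main}) and average over the degrees. The means of $\Phi_A$ and $\Phi_B$ are $E\log Z_{N_1}$ and $E\log Z_{N_2}$, and
\[
E\sqrt{\min(D_A,D_B)}\le\sqrt{\langle k\rangle\min(N_1,N_2)}.
\]
This proves (\ref{sub}).

The sequence $F_N$ is bounded, since $\beta|F_N|\le\log2+\alpha\kappa$. Fix $n$ and write $N=qn+j$ with $1\le j\le n$. Using (\ref{sub}) $q$ times gives
\[
NF_N\le jF_j+q\,(nF_n+c\sqrt n),
\qquad\text{hence}\qquad
\limsup_{N\to\infty}F_N\le F_n+\frac c{\sqrt n}.
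\]
Taking the lower limit in $n$ shows that $F_N$ converges. By (\ref{RS}), its limit is at least $\sup_GF_{var}[G]$. Finally,
\[
F_N\le U_N\le F_N+\frac{\log2}{\beta}
\]
for every $\beta$. Since $U_N$ does not depend on $\beta$, it converges too, and $\lim U_N\ge\lim F_N$.

\section{The effect of a single clause}

To complete the proof of the theorem we must establish (\ref{step}). Condition on the clauses of $\br$ and on their couplings. This fixes $\omega$ and the free sockets. Let $\delta_s$ be the conditional mean of the logarithm in (\ref{incr}) when the sockets of the new clause are drawn \emph{with} replacement from the free ones, $s$ of them in $A$ and $p-s$ in $B$.

Some socket is drawn twice with probability at most $\binom p2/(pL)=(p-1)/(2L)$. Given that this does not happen, the draw is uniform without replacement. For any choice of sockets, the average of the logarithm over $J$ lies in $[-\kappa,\kappa]$. Thus $\delta_s$ differs from the true conditional increment by at most $(p-1)\kappa/L$, for every $s$. It is therefore enough to prove
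\begin{equation}\label{conv}
\frac sp\,\delta_p+\Big(1-\frac sp\Big)\delta_0\le\delta_s .
\end{equation}

In both models the Boltzmann factor of a clause has the form
\[
\e^{-\beta H_J(S_1,\dots,S_p)}=\lambda\Big(1-\xi\prod_{l=1}^pf_l(S_l)\Big).
\]
For the $p$-spin model, $\lambda=\cosh\beta J$, $\xi=\tanh\beta J$ and $f_l(S)=S$. For $K$-SAT, $\lambda=1$, $\xi=1-\e^{-\beta}$ and $f_l(S)=(1+J_lS)/2$. The $f_l$ are independent copies of a function $f$ with $|f|\le1$, and they are independent of $(\lambda,\xi)$. In both cases $E\xi^n\ge0$ for every $n\ge1$. Moreover, since $1-\tanh x\ge\e^{-2x}$ for $x\ge0$,
\[
\sum_{n\ge1}\frac{E|\xi|^n}{n}=-E\log(1-|\xi|)\le2\kappa .
\]
We may therefore expand the logarithm and average term by term. Writing the $n$th power of a Gibbs average with $n$ replicas, we find
\begin{equation}\label{series}
\delta_s=E\log\lambda-\sum_{n\ge1}\frac{E\xi^n}{n}\,\Omega\big(X_n^sY_n^{p-s}\big).
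\end{equation}
Here
\[
X_n=E_{i,f}\,f(S_i^1)\cdots f(S_i^n),
\]
where $i$ is the owner of a uniformly chosen free socket of $A$, and $Y_n$ is the same quantity for $B$.

By the inequality between weighted geometric and arithmetic means,
\[
X_n^sY_n^{p-s}\le\frac sp\,|X_n|^p+\Big(1-\frac sp\Big)|Y_n|^p .
\]
The absolute values can be dropped: in the $p$-spin model $p$ is even, and in $K$-SAT $X_n$ and $Y_n$ are nonnegative. Inserting this in (\ref{series}) gives (\ref{conv}), and the proof is complete.

\section{Summary and concluding remarks}

For the even $p$-spin model and for $K$-SAT, cutting all the bridges between two groups of spins and rewiring each group internally raises $E\log Z$ by at most a constant times the square root of the number of bridges. When the two groups are parts of the original system, this is subadditivity of the free energy. When the second group consists of auxiliary spins of degree one, it is the replica bound. The degree constraints are handled by the rounding $a_t=\lfloor y+x_t\rfloor$, which keeps every interpolating list admissible.

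The specific form of the clauses enters only in section 6. Its last step fails for the $p$-spin model with odd $p$, a case which is left open in \cite{FLT} and about which we claim nothing. The multi-overlap identities found in \cite{FLT} are a by-product of the self-averaging argument used there. Our proof does not need them and does not recover them.

\end{document}
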